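# Ill-Conditioning That No Compact Formulation Avoids: Limits of Iterative Refinement for Linear and Integer Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative refinement obtains accurate solutions from a limited-precision LP solver unless the problem is too ill-conditioned. The usual advice in that case is to reformulate. We prove that reformulation cannot always help.

We study mixed-binary programs with $O(n^4)$ variables and a $\{0,\pm1\}$ matrix that encode Horn formulas on $n$ atoms. In exact arithmetic, their LP relaxation decides feasibility after any fixing of binary variables. Let $n$ be large and $\tau=n^{1/70}$. Take any linear formulation with at most $2^\tau$ inequalities, arbitrary real coefficients and arbitrary additional continuous variables, chosen before the variable bounds. We show that some infeasible choice of bounds becomes feasible in its relaxation when loosened by $2^{-\tau}$. At this tolerance, purely LP-based branch-and-bound on the original binary variables needs more than $2^\tau$ nodes. If the formulation is at least as strong as the original one, then its circuit imbalance is at least $2^\tau$ under every column scaling, and for some LP over it the convergence assumption of iterative refinement forces exponentially large correctors. These results are unconditional.

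As a counterpart, every rational mixed-binary program has a formulation of quasi-polynomial size, with the same binary variables, on which an inverse quasi-polynomial tolerance admits no false solutions.

## 1 Introduction

Floating-point solvers for linear programs (LPs) accept small violations of their constraints. Gleixner et al. (2015) showed how to remove these errors by iterative refinement, which calls such a solver repeatedly on one constraint matrix with shifted and scaled data. Among their motivations is exact mixed-integer programming, where many LPs again share a matrix and differ in their bounds. They close with the limit of the method: it fails on LPs that are too ill-conditioned for the solver.

One response is to raise the working precision. Another is to change the model, as discussed by Klotz (2014). For integer programs the second leaves great freedom, since one may add valid inequalities, introduce auxiliary variables and rescale. If this freedom always sufficed, high precision would be needed only for badly written models. Can every compact formulation be replaced by one that is compact, at least as strong, and well conditioned?

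Our main contribution is a negative answer. For an explicit family of programs with small integer data, we prove the following about every formulation of subexponential size that is fixed before the bounds are chosen.

- It needs polynomially many bits of precision to recognize infeasible bounds (Theorem 3.3).
- With fewer bits, purely LP-based branch-and-bound on the original binary variables needs exponentially many nodes. With exact arithmetic on the original formulation, one node suffices (Corollary 3.4).
- If it is at least as strong as the original formulation, its matrix is exponentially ill-conditioned under every column scaling. Iterative refinement then needs exponentially large correctors on some LP over it (Theorem 4.1 and Corollary 4.2).

Here "exponential" means $2^{n^{\Omega(1)}}$, and "subexponential" means at most $2^{n^{1/70}}$. We know of no earlier lower bound on conditioning that holds for all formulations of such size.

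Section 2 fixes notation and reviews related work. Section 3 treats tolerances and branch-and-bound, and Section 4 treats conditioning and refinement. Section 5 describes the construction behind both. Section 6 shows that limited precision is compatible with correct answers if quasi-polynomial size is allowed. Section 7 concludes, and Appendix A contains the proofs.

## 2 Previous work

We write LPs in the form

$$\min\{c^\mathsf{T}v \mid Av=b,\ v\geqslant \ell\}\tag{1}$$

with $A$ of full row rank. A dual vector $y$ has reduced costs $r=c-A^\mathsf{T}y$. It is feasible if $r\geqslant0$, and its objective value is $b^\mathsf{T}y+\ell^\mathsf{T}r$.

The *circuit imbalance* $\kappa(A)$ is the largest ratio $|g_i/g_j|$ of two nonzero entries of a support-minimal nonzero vector $g\in\ker A$. It is invariant under row operations.

### 2.1 Iterative refinement and conditioning

Algorithm 2 of Gleixner et al. (2015) produces iterates $(v_k,y_k)$ with

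$$y_{k+1}=y_k+\hat y_k/\Delta_{k+1},$$

where $y_1$ and the correctors $\hat y_k$ are dual vectors returned by the solver. Their Assumption 3.5 requires the solver to meet an absolute feasibility tolerance below one, with bounded violation of complementary slackness. Under it, their Corollary 3.6 gives a constant $\tilde\epsilon<1$ such that $\Delta_{k+1}\geqslant\tilde\epsilon^{-k}$. It also shows that the primal violation, the dual violation and $(v_k-\ell)^\mathsf{T}(c-A^\mathsf{T}y_k)$ tend to zero.

Gleixner and Steffy (2020) obtain exact solutions from this scheme, and Eifler et al. (2025) combine it with precision boosting. Dadush et al. (2020b) solve LPs exactly from approximate solves whose accuracy depends on the conditioning of $A$. The infimum of $\kappa$ over column scalings governs the algorithm of Dadush et al. (2020a).

Graven and Nannicini (2026) construct LPs on which the correctors grow exponentially, for solvers that return certain basic solutions and do no better than their tolerance. All of this work takes the formulation as given.

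### 2.2 Lower bounds for formulations

Following Yannakakis (1991), exponential size bounds are known for many polytopes (Fiorini et al. 2015, Rothvoss 2017). Chan et al. (2016) and Kothari et al. (2017) transfer lower bounds from the Sherali–Adams hierarchy to arbitrary LP relaxations. These results concern tasks that no small LP performs. Our task is performed exactly by a small LP, and the resource we bound is precision. Hojny (2021) proves that strong integer formulations may need large coefficients when no auxiliary variables are allowed.

Hrubeš (2020) and Oliveira and Pudlák (2019) study LPs that separate by an arbitrarily small margin, and they show that such LPs simulate monotone circuits. Fleming et al. (2022) prove that this simulation fails if the margin must be one. We rule out even exponentially small margins.

### 2.3 Origin of the techniques

The closest earlier result is due to Göös et al. (2022). They give formulas with narrow resolution refutations whose low-degree Sherali–Adams refutations need exponentially large coefficients. Lemma 5.1 is a dual, Horn version of this phenomenon. It uses their layered pointer structure, and we prove it by an explicit product formula. Evaluating such a formula at parameters that no true distribution realizes is a device known from Grigoriev (2001).

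Lemma 5.2 is a variant of the rectangle decompositions of Göös et al. (2016) and Kothari et al. (2017). We give a full proof because we need an exponentially small error.

Theorem 6.1 adapts interactive proofs with space-bounded verifiers (Fortnow and Lund 1993, Goldwasser et al. 2015). Their connection with LPs appears in Condon (1989), and a related connection in Kalai et al. (2016).

## 3 Tolerances and branch-and-bound

### 3.1 The programs

A *Horn clause* is a disjunction of literals of which at most one is positive. Let $\mathcal C_n$ be the set of Horn clauses with one, two or three literals on distinct atoms among $x_1,\dots,x_n$. For $n\geqslant2$ there are at most $n^3$ of them. For $C\in\mathcal C_n$ put

$$s_C(x)=\sum_{x_i\in C}x_i+\sum_{\neg x_i\in C}(1-x_i).$$

Each clause has $n$ binary switches and is enforced when all of them are on:

$$\sum_{k=1}^n z_{C,k}\leqslant n-1+s_C(x)\quad(C\in\mathcal C_n),\qquad x\in[0,1]^n,\quad z\in\{0,1\}^N.\tag{$H_n$}$$

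Here $N=n|\mathcal C_n|\leqslant n^4$. The repetition of switches matters only for the branch-and-bound result.

Let $P_n$ be the projection of the LP relaxation onto $z$, and let $X_n=P_n\cap\{0,1\}^N$. For $F\subseteq\mathcal C_n$, let $J(F)$ be the set of all switches of clauses in $F$. A formula $F$ is thus specified by the lower bounds $z_j\geqslant1$ for $j\in J(F)$.

**Lemma 3.1.** *If $x\in[0,1]^n$ has $s_C(x)\geqslant1$ for all $C\in F$, then the assignment $\lfloor x\rfloor$ satisfies $F$. Consequently, after any fixing of switches to zero or one, $(H_n)$ is feasible if and only if its LP relaxation is feasible.*

*Proof.* See Appendix A.1. □

**Example 3.2 (Doubling of errors).** Let $F$ consist of the unit clauses $x_1$, $x_1'$, $\neg x_h$ and the implications $x_i\wedge x_i'\to x_{i+1}$ and $x_i\wedge x_i'\to x'_{i+1}$ for $i<h$. This formula is unsatisfiable. Yet the point $x_i=x_i'=1-2^{i-h}$ violates only the first two clauses, each by $2^{1-h}$.

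Here reformulation helps. In binary solutions of the implications, the product $x_ix_i'$ cannot decrease with $i$. Introducing variables for these products removes the doubling.

### 3.2 The lower bound

A *formulation* of $X_n$ is a polyhedron $Q$ in variables $(z,\zeta)$ whose projection onto $z$ contains $X_n$. Its *size* is its number of inequalities. There is no restriction on its equations, its coefficients, the number of continuous variables $\zeta$, or the effort spent to construct it. Throughout, $\tau=n^{1/70}$.

**Theorem 3.3.** *Let $n$ be sufficiently large, and let $Q$ be a formulation of $X_n$ of size at most $2^\tau$. Then there is an unsatisfiable $F\subseteq\mathcal C_n$ with the following property. For every fixing of at most $\tau$ switches outside $J(F)$, there is a point of $Q$ that obeys the fixing and satisfies*

$$z_j\geqslant1-2^{-\tau}\qquad\text{for all } j\in J(F).$$

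*Proof.* See Appendix A.5. □

This point satisfies every row of $Q$ exactly, so scaling the rows cannot expose it. The LP becomes feasible after a relative change of $2^{-\tau}$ in some lower bounds that equal one. A solver whose backward error may be this large is therefore entitled to report feasibility.

Now consider a branch-and-bound tree whose root has the bounds $z_j\geqslant1$ for $j\in J(F)$, and which branches on the other switches. Call a node *$\epsilon$-infeasible* if no point of $Q$ obeys its branching decisions and has $z_j\geqslant1-\epsilon$ on $J(F)$. Only at such nodes can pruning be guaranteed at tolerance $\epsilon$.

**Corollary 3.4.** *For $Q$ and $F$ as in Theorem 3.3, every tree whose leaves are all $2^{-\tau}$-infeasible has more than $2^\tau$ leaves. In exact arithmetic, the root relaxation of $(H_n)$ is infeasible.*

*Proof.* See Appendix A.5. □

The formulation is fixed before $F$, just as the matrix is fixed before the bounds in iterative refinement. This order is necessary, because a single cut disposes of any one $F$. The corollary concerns pruning by LP infeasibility. It does not cover bound propagation or branching on new integer variables.

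**Remark 3.5 (The two extremes).** The convex hull of $X_n$ satisfies $\sum_{j\in J(F)}z_j\leqslant|J(F)|-1$ for every unsatisfiable $F$. Any tolerance below $1/N$ therefore suffices for it.

For $(H_n)$ itself, suppose that $s_C(x)\geqslant1-t$ on an unsatisfiable $F$. By induction, the $i$-th atom derived by unit propagation has $1-x\leqslant(2^i-1)t$. The final negative clause then gives $t\geqslant2^{-n}/3$. Hence any tolerance below $2^{-n}/(3n)$ suffices. Thus $O(\log n)$ bits are enough at unrestricted size, and $n+O(\log n)$ bits are enough at polynomial size.

## 4 Conditioning and iterative refinement

A tiny margin of infeasibility need not defeat iterative refinement. If the margin comes from the right-hand side and the matrix is well conditioned, zooming in will reveal it. We now show that the matrix itself is at fault.

Call a formulation *strong* if its projection lies in $P_n$, that is, if it is at least as strong as $(H_n)$. Every formulation obtained from $(H_n)$ by adding valid inequalities and auxiliary variables is strong.

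**Theorem 4.1.** *Let $n$ be sufficiently large. Let $Q=\{v\mid Av=b,\ v\geqslant\ell^0\}$ be a strong formulation of $X_n$ with at most $2^\tau$ variables, where $z$ is a subvector of $v$ and $A$ has full row rank. Then the following hold.*

1. *There are a switch $j^*$ and a set $J$ of other switches such that*
$$\min\{-z_{j^*}\mid v\in Q,\ z_j\geqslant1\text{ for }j\in J\}\tag{2}$$
*has optimal value zero, and every optimal dual solution has a reduced cost of at least $2^\tau$ on some switch in $J$.*
2. *$\kappa(A\Gamma)\geqslant2^\tau$ for every positive diagonal matrix $\Gamma$.*

*Proof.* See Appendix A.6. □

We regard (2) as an LP of form (1), obtained by raising lower bounds. Point 1 does not depend on a choice of basis. It therefore applies to every solver.

**Corollary 4.2.** *Suppose in addition that $Q$ is rational. Run Algorithm 2 of Gleixner et al. (2015) on (2), without its termination test, using any solver that satisfies their Assumption 3.5. Then the dual vectors $\hat y$ returned by the solver, including the first, satisfy*

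$$\sup\|A^\mathsf{T}\hat y\|_\infty\geqslant(1-\tilde\epsilon)\,2^\tau.$$

*Proof.* See Appendix A.6. □

The solver must thus meet an absolute tolerance on outputs of exponential magnitude. In the examples of Graven and Nannicini (2026), large correctors result from the solver's choices on a particular LP. Here they result from the size of the dual optimum, and neither another solver nor another strong formulation of size at most $2^\tau$ avoids them.

## 5 Constructing almost feasible points

The point in Theorem 3.3 is an affine combination of integer solutions, with some negative weights. The weights must give every inequality of $Q$ a nonnegative slack. We first arrange this for inequalities that inspect few atoms, and then for arbitrary ones.

For a clause $C$, let $\mathrm{viol}_C$ be the indicator that an assignment falsifies $C$. For $u\in\{0,1\}^V$ and $S\subseteq V$, let $\chi_S(u)=\prod_{i\in S}(-1)^{u_i}$.

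### 5.1 Local distributions

**Lemma 5.1.** *For every integer $d\geqslant2$ there are a set $V$ of $O(d^6)$ Boolean variables, a set $V_0\subseteq V$ of sources, an output $o\in V$, a set $\Phi$ of implications with one or two premises, and a linear functional $L$ on the functions on $\{0,1\}^V$, such that the following hold.*

1. *Every assignment that satisfies $\Phi$ and makes all sources true makes $o$ true.*
2. *$L(1)=1$, and $L(f)\geqslant0$ for every $f\geqslant0$ that depends on at most $2d$ variables. Moreover, $L(\chi_S)=0$ for $|S|>2d$.*
3. *$L(\mathrm{viol}_C)=0$ for all $C\in\Phi$, and $L(u_o)=0$. For every source $i$, $L(1-u_i)\leqslant2^{-d}$.*

*Proof.* See Appendix A.2. □

To an observer of $2d$ variables, the sources look almost surely true and all implications hold, but the output is false.

### 5.2 Hiding the formula

Next we give each variable many possible names and choose one at random. The formulation cannot know which names the formula uses.

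Let $\nu=|V|$, and let $q$ be the least power of two with $q\geqslant2^{17}(\nu+1)^{10}$. Let $\Sigma=\mathbb F_2\times\mathbb F_2^{\log_2q-1}$, and define

$$g\big((a_0,a'),(\xi_0,\xi')\big)=a_0+\xi_0+\langle a',\xi'\rangle\in\mathbb F_2 .$$

For $a,\xi\in\Sigma^V$, apply $g$ coordinatewise. For fixed $a$ and uniform $\xi$, the vector $g(a,\xi)$ is uniform on $\{0,1\}^V$. Put $H=\sum_SL(\chi_S)\chi_S$, and for a function $\beta$ on $\Sigma^V$ define

$$\Lambda_a(\beta)=\mathbb E_\xi\big[H(g(a,\xi))\,\beta(\xi)\big].$$

If $\beta(\xi)=f(g(a,\xi))$, then $\Lambda_a(\beta)=L(f)$.

**Lemma 5.2.** *For every $\beta:\Sigma^V\to[0,1]$ and uniform $a\in\Sigma^V$,*

$$\mathbb E_a\max\{0,-\Lambda_a(\beta)\}\leqslant2^{-d}.$$

*Proof.* See Appendix A.3. □

This error is small enough to be repaired for exponentially many functions at once.

**Proposition 5.3.** *Let $n$ be sufficiently large, and put $\epsilon_n=2^{-n^{1/68}}$. Let $C^*\in\mathcal C_n$ contain a negative literal, and let $\beta_1,\dots,\beta_R$ be nonnegative functions on $\{0,1\}^n$ with $R\leqslant1/\epsilon_n$. Then there are a set $F\subseteq\mathcal C_n$ containing $C^*$ and a linear functional $\Lambda$ such that the following hold.*

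1. *$F\setminus\{C^*\}$ is satisfiable. Every $x\in[0,1]^n$ with $s_C(x)\geqslant1$ for all $C\in F\setminus\{C^*\}$ has $s_{C^*}(x)=0$.*
2. *$\Lambda(1)=1$, and $\Lambda(\beta_i)\geqslant0$ for all $i$.*
3. *$\Lambda(\mathrm{viol}_C)\leqslant\epsilon_n$ for all $C\in F$. If $C\in F$ is a positive unit clause, then $\Lambda(\mathrm{viol}_C)=0$.*

*Proof.* See Appendix A.4. □

**Remark 5.4 (Nonnegative rank).** Let $M(F,x)$ count the clauses of an unsatisfiable $F\subseteq\mathcal C_n$ that $x\in\{0,1\}^n$ falsifies. By Remark 3.5 and LP duality, the matrix with entries $M(F,x)-\delta$ has nonnegative rank $O(n^3)$ for $\delta=2^{-n}/3$. For $n^3\epsilon_n<\delta\leqslant1$, its nonnegative rank exceeds $1/\epsilon_n$. Otherwise, applying Proposition 5.3 to the column factors would give $\delta\leqslant\Lambda(M(F,\cdot))\leqslant n^3\epsilon_n$.

## 6 Correct answers at limited precision

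The points constructed above are not claimed to be integral outside $J(F)$. Once all binary variables are integral, tolerances can be made harmless, however ill-conditioned the original program is.

**Theorem 6.1.** *Consider a rational mixed-binary program of encoding length $s$. Let $X\subseteq\{0,1\}^p$, $p\geqslant1$, be the set of binary vectors that extend to feasible solutions. In time $s^{O(\log s)}$ one can construct a linear system in $z$ and additional continuous variables, with all data in $\{0,\pm1\}$, and a tolerance $\epsilon=s^{-O(\log s)}$, such that the following hold.*

1. *Every $z\in X$ extends to an exact solution with all entries in $[0,1]$.*
2. *If a point violates each constraint by at most $\epsilon$, and its $z$-part is within $\epsilon$ of $\bar z\in\{0,1\}^p$ in every coordinate, then $\bar z\in X$.*

*Proof.* See Appendix A.7. □

A single call to a mixed-integer solver with this tolerance therefore decides exact feasibility, without new integer variables. The tolerance corresponds to $O(\log^2s)$ bits. For $(H_n)$, the resulting system is a formulation of size below $2^\tau$, so Corollary 3.4 applies to it. At this tolerance, branch-and-bound is correct on it but needs exponentially many nodes for some $F$.

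## 7 Conclusion

Ill-conditioning can be inherent in a combinatorial problem. For Horn formulas, every strong formulation has either exponential size or exponential circuit imbalance. High-precision LP solving can therefore shorten LP-based branch-and-bound exponentially, in a way that no subexponential reformulation with continuous variables reproduces.

The results are asymptotic, and we have not tried to optimize the exponent $1/70$. Three questions remain open:

- Do polynomial-size formulations need $n^{1-o(1)}$ bits?
- Does the bound on $\kappa$ extend from strong formulations to all formulations that exclude every unsatisfiable $F$ in exact arithmetic?
- Can the size in Theorem 6.1 be made polynomial?

## References

S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 63(4), 2016.

A. Condon. *Computational Models of Games*. MIT Press, 1989.

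D. Dadush, S. Huiberts, B. Natura, and L. A. Végh. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. In *Proc. STOC*, 2020a.

D. Dadush, B. Natura, and L. A. Végh. Revisiting Tardos's framework for linear programming: Faster exact solutions using approximate solvers. In *Proc. FOCS*, 2020b.

L. Eifler, J. Nicolas-Thouvenin, and A. Gleixner. Combining precision boosting with LP iterative refinement for exact linear optimization. *INFORMS J. Comput.*, 2025.

S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 62(2), 2015.

N. Fleming, M. Göös, S. Grosser, and R. Robere. On semi-algebraic proofs and algorithms. In *Proc. ITCS*, 2022.

L. Fortnow and C. Lund. Interactive proof systems and alternating time-space complexity. *Theoret. Comput. Sci.*, 113(1), 1993.

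A. Gleixner and D. E. Steffy. Linear programming using limited-precision oracles. *Math. Program.*, 183, 2020.

A. M. Gleixner, D. E. Steffy, and K. Wolter. Iterative refinement for linear programming. ZIB Report 15-15, 2015.

S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: Interactive proofs for muggles. *J. ACM*, 62(4), 2015.

M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, and R. Tao. Separations in proof complexity and TFNP. In *Proc. FOCS*, 2022.

M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 45(5), 2016.

H. Graven and G. Nannicini. Solution size growth as an obstacle to iterative refinement for linear optimization. arXiv:2611.11419, 2026.

D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity*, 10, 2001.

C. Hojny. Strong IP formulations need large coefficients. *Discrete Optim.*, 39, 2021.

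P. Hrubeš. On ε-sensitive monotone computations. *Comput. Complexity*, 29, 2020.

Y. T. Kalai, R. Raz, and O. Regev. On the space complexity of linear programming with preprocessing. In *Proc. ITCS*, 2016.

L. G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Math. Dokl.*, 20, 1979.

E. Klotz. Identification, assessment and correction of ill-conditioning and numerical instability in linear and integer programs. In *TutORials in Operations Research*. INFORMS, 2014.

P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proc. STOC*, 2017.

M. de Oliveira Oliveira and P. Pudlák. Representations of monotone Boolean functions by linear programs. *ACM Trans. Comput. Theory*, 11(4), 2019.

T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM*, 64(6), 2017.

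M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43(3), 1991.

## Appendix A Proofs

### A.1 Lemma 3.1

If $\lfloor x\rfloor$ falsifies $C$, then $x_i=1$ for every negated atom of $C$, and the positive atom, if there is one, has value below one. Hence $s_C(x)<1$. This proves the first claim.

Given a fixing, let $F$ be the set of clauses whose switches are all fixed to one. If the relaxation is feasible, then $F$ is satisfiable by the first claim. A satisfying assignment, with all free switches set to zero, is feasible for $(H_n)$. The converse is immediate. □

### A.2 Lemma 5.1

**The formula.** Put $D=2d+1$, $T=D^2$, $w=10D^2$ and $m=3D$. There are nodes $(t,i)$ for layers $0\leqslant t\leqslant T$ and $1\leqslant i\leqslant w$. A node is *empty* or *active*. An active node in a layer $t\geqslant1$ also *points* to one node of layer $t-1$. These alternatives are the possible *states* of a node.

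The source $u_{0,i}$ is true if and only if $(0,i)$ is empty. For $t\geqslant1$ and $1\leqslant j\leqslant w$, the variable $u_{t,i,j}$ is false if and only if $(t,i)$ points to some $(t-1,j')$ with $j'\leqslant j$. Write $u_{t,i}=u_{t,i,w}$, which is true if and only if $(t,i)$ is empty. Thus $|V|=Tw^2+w=O(d^6)$, and each variable depends on the state of one node.

The output is $u_{T,1}$. The set $\Phi$ consists of

$$u_{t-1,1}\to u_{t,i,1},\qquad u_{t,i,j-1}\wedge u_{t-1,j}\to u_{t,i,j}\quad(2\leqslant j\leqslant w)$$

for all $t\geqslant1$ and all $i$. Point 1 follows by induction. In terms of states, an implication is violated only if a node points to an empty node.

**Signed weights.** A *view* $\sigma$ assigns states to at most $D$ nodes. It is *inconsistent* if two nodes point to the same node, or if a node points to one that $\sigma$ declares empty. For a consistent view, define for each layer $t$:

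- $p_t$, the number of nodes to which $\sigma$ points;
- $f_t$, the number of nodes declared active to which $\sigma$ does not point;
- $e_t$, the number of nodes declared empty.

Then $p_t+f_t+e_t\leqslant D$. Write $(x)_k=x(x-1)\cdots(x-k+1)$. For real $\mathbf m=(m_0,\dots,m_T)$ define

$$\pi_{\mathbf m}(\sigma)=\prod_{t=0}^T\frac{(m_t-p_t)_{f_t}\,(w-m_t)_{e_t}}{(w)_{p_t+f_t+e_t}},$$

and give inconsistent views weight zero. For integers $w\geqslant m_0\geqslant\dots\geqslant m_T\geqslant D$, this is the probability of $\sigma$ when layer $t$ has $m_t$ random active nodes and the pointers form random injections. We will use values of $\mathbf m$ for which no such injections exist.

We claim that, for every $\mathbf m$ and every view $\sigma$ on fewer than $D$ nodes, summing over the states of one further node gives $\pi_{\mathbf m}(\sigma)$. This is clear if $\sigma$ is inconsistent. Otherwise, let the new node lie in layer $t$.

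If $\sigma$ points to the new node, it must be active, and the factor of layer $t$ is unchanged. If not, declaring it empty or active multiplies that factor by

$$\frac{w-m_t-e_t}{w-p_t-f_t-e_t}\qquad\text{or}\qquad\frac{m_t-p_t-f_t}{w-p_t-f_t-e_t},$$

and these sum to one.

It remains to sum over the pointer of an active node when $t\geqslant1$. Let $(p,f,e)$ be the counts of layer $t-1$, and put $x=m_{t-1}-p$. There are $f$ consistent targets that change the counts to $(p+1,f-1,e)$, and $w-p-f-e$ that change them to $(p+1,f,e)$. The resulting factors sum to

$$\frac{(w-m_{t-1})_e}{(w)_{p+f+e}}\Big(f\,(x-1)_{f-1}+(x-1)_f\Big)=\frac{(w-m_{t-1})_e\,(x)_f}{(w)_{p+f+e}}.$$

This is the original factor, which proves the claim.

**A nonnegative mixture.** For $0\leqslant s\leqslant T$, let $\pi_s$ be the weight with $m_t=0$ for $t<s$ and $m_t=m$ for $t\geqslant s$. Put $\mu_s=2^{(s-T)/D}$ and $\mu_{-1}=0$, and define

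$$\pi=\sum_{s=0}^T(\mu_s-\mu_{s-1})\,\pi_s .$$

We show that $\pi(\sigma)\geqslant0$ for every consistent view. We have $\pi_0(\sigma)>0$ and $\pi_s(\sigma)=\pi_0(\sigma)\prod_{t<s}\rho_t$, where

$$\rho_t=\frac{(-p_t)_{f_t}}{(m-p_t)_{f_t}}\cdot\frac{(w)_{e_t}}{(w-m)_{e_t}}.$$

The first fraction has absolute value at most $(D/(m-D))^{f_t}=2^{-f_t}$. The second is at least one. The product of the second fractions over all layers is at most $(1+1/(2D))^D<2$, because $\sum_te_t\leqslant D$ and $m/(w-m-D)\leqslant1/(2D)$.

If all $f_t$ vanish, then all $\rho_t$ are positive and we are done. Otherwise, let $t_0$ be the least layer with $f_{t_0}>0$. Then $\prod_{t<s}\rho_t\geqslant1$ for $s\leqslant t_0$, and $|\prod_{t<s}\rho_t|\leqslant1$ for $s>t_0$.

Let $t_1\geqslant t_0$ be the least layer with $p_{t_1}=0$. It exists because $p_T=0$. Every layer from $t_0$ to $t_1$ contains a node declared active, so $t_1-t_0<D$ and $f_{t_1}>0$. Hence $\rho_{t_1}=0$, and the terms with $s>t_1$ vanish. Therefore

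$$\pi(\sigma)/\pi_0(\sigma)\geqslant\mu_{t_0}-(\mu_{t_1}-\mu_{t_0})\geqslant0 .$$

**The functional.** The empty view has weight $\mu_T=1$. Thus $\pi$ defines probability distributions on the states of any $D$ nodes, and these have consistent marginals. The node $(T,1)$ is active with probability $m/w$. A node of layer zero is active with probability $\mu_0m/w=2^{-D}m/w$.

Condition on $(T,1)$ being active. This gives consistent distributions on any $2d$ nodes. Let $L(\chi_S)$ be the expectation of $\chi_S$ for $|S|\leqslant2d$, and zero otherwise. For a function of at most $2d$ variables, $L$ is then its expectation, which proves point 2.

Under these distributions the output is false, no node points to an empty node, and each source is false with probability at most $2^{-D}$. This proves point 3. □

### A.3 Lemma 5.2

It suffices to prove, for all $U,W\subseteq\Sigma^V$, that

$$\mathbb E_{a,\xi}\big[H(g(a,\xi))\,1_U(a)\,1_W(\xi)\big]\geqslant-2^{-d}.\tag{3}$$

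Indeed, take $U=\{a\mid\Lambda_a(\beta)<0\}$ and integrate over the level sets of $\beta$. Put $\lambda=2(\nu+1)^2$ and $K=16\lambda^2$.

**Cells.** A *cell* $(U,W,I)$ is a nonempty rectangle $U\times W$ together with a set $I\subseteq V$ on which both $a$ and $\xi$ are constant. Its densities are $\delta(U)=|U|/q^{\nu-|I|}\leqslant1$ and $\delta(W)$, defined likewise.

Call $U$ *spread* if, for every $S\subseteq V\setminus I$, each value of $a_S$ is taken by at most a $(K/q)^{|S|}$ fraction of $U$. The same definition applies to $W$. A cell is *good* if $|I|\leqslant d$ and both sides are spread. It is *bad* if $|I|>d$.

We split a cell with $|I|\leqslant d$ as follows. While the remainder of $U$ is nonempty and not spread, remove from it the part $U_i$ that takes an overly frequent value on some nonempty set $S_i\subseteq V\setminus I$. A final spread remainder, if there is one, is a part with $S_i=\emptyset$. Partition $W$ in the same way into parts $W_j$ with sets $S'_j$.

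If $S_i=S'_j=\emptyset$, then $(U_i,W_j,I)$ is good and we keep it. Otherwise, split $U_i$ by its values on $S'_j\setminus S_i$ and split $W_j$ by its values on $S_i\setminus S'_j$. This gives cells with the larger fixed set $I\cup S_i\cup S'_j$, on which we recurse. Every pair $(a,\xi)$ ends in a good or a bad cell.

**Bad cells are rare.** We claim that the fraction of a cell that ends in bad cells is at most

$$(\delta(U)\delta(W))^{-1/2}\,\lambda^{|I|-d-1}.\tag{4}$$

This is trivial if $|I|>d$, and we use downward induction on $|I|$.

Let $\alpha_i=|U_i|/|U|$ and $\bar\alpha_i=\sum_{i'\geqslant i}\alpha_{i'}$. Define $\alpha'_j$ and $\bar\alpha'_j$ likewise for $W$. By construction, the density of $U_i$ relative to $I\cup S_i$ is at least $K^{|S_i|}\bar\alpha_i\,\delta(U)$. Also,

$$\sum_i\frac{\alpha_i}{\sqrt{\bar\alpha_i}}\leqslant2\sum_i\big(\sqrt{\bar\alpha_i}-\sqrt{\bar\alpha_{i+1}}\big)=2 .$$

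Splitting a set by its values on $k$ further coordinates, into fractions $\phi_l$, multiplies its density by $\phi_lq^k$. This does not increase the average of $\delta^{-1/2}$, since $\sum_l\phi_l(\phi_lq^k)^{-1/2}\leqslant1$ by the Cauchy–Schwarz inequality.

By induction, the bad fraction is therefore at most (4) multiplied by

$$\sum_{i,j:\ S_i\cup S'_j\neq\emptyset}\frac{\alpha_i}{\sqrt{\bar\alpha_i}}\,\frac{\alpha'_j}{\sqrt{\bar\alpha'_j}}\Big(\frac{\lambda}{\sqrt K}\Big)^{|S_i\cup S'_j|}\leqslant2\cdot2\cdot\frac14=1 .$$

This proves the claim.

Starting from $I=\emptyset$, the bad cells have total probability at most $\lambda^{-d-1}$. Point 2 of Lemma 5.1 gives $|L(\chi_S)|\leqslant1$ for all $S$, and hence $|H|\leqslant(\nu+1)^{2d}$. The bad cells thus contribute at least $-2^{-d-1}$ to (3).

**Good cells are almost nonnegative.** Draw $(a,\xi)$ uniformly from a good cell, and let $u=g(a,\xi)$. The coordinates $u_I$ are constant. Let $\gamma$ be the indicator of their values. The density of $u$ with respect to the uniform distribution is

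$$f=2^{|I|}\,\gamma\sum_{S\subseteq V\setminus I}h_S\chi_S,\qquad h_S=\mathbb E\,\chi_S(u).$$

The $q\times q$ matrix with entries $(-1)^{g}$ has operator norm $\sqrt{2q}$. The distributions of $a_S$ and $\xi_S$ are independent, and each has squared Euclidean norm at most $(K/q)^{|S|}$. By the choice of $q$,

$$|h_S|\leqslant\big(K\sqrt{2/q}\big)^{|S|}\leqslant(4\nu)^{-|S|}.$$

Hence $\sum_{|S|=s}|h_S|\leqslant4^{-s}$.

For $|S|\leqslant d$, the functions $\gamma(1\pm\chi_S)$ are nonnegative and depend on at most $2d$ variables, so $|L(\gamma\chi_S)|\leqslant L(\gamma)$. For every $S$ we have $|L(\gamma\chi_S)|\leqslant1$, because the Fourier coefficients of $\gamma$ have absolute sum one. The mean of $H(u)$ on the cell is therefore

$$L(f)\geqslant2^{|I|}\Big(L(\gamma)\big(1-\tfrac13\big)-\sum_{s>d}4^{-s}\Big)\geqslant-\tfrac13\,2^{-d}.$$

Adding the contributions of good and bad cells proves (3). □

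### A.4 Proposition 5.3

Since $\nu q=O(d^{66})$, we may choose $d=\Theta(n^{1/66})$ with $\nu q+4\leqslant n$.

Let $\neg x^*$ be a negative literal of $C^*$. Among the atoms not in $C^*$, choose one atom $x^\top$ and distinct atoms $x_{i,\alpha}$ for $(i,\alpha)\in V\times\Sigma$. For $a\in\Sigma^V$, let $F_a$ consist of the following clauses:

- $C^*$ and the unit clause $x^\top$;
- the implications of $\Phi$, with each $u_i$ replaced by $x_{i,a_i}$;
- $x^\top\to x_{i,a_i}$ for each source $i$, and $x_{o,a_o}\to x^*$;
- $x^\top\to x_l$ for each other negative literal $\neg x_l$ of $C^*$;
- $\neg x_l$ if $C^*$ has a positive literal $x_l$.

All clauses except $C^*$ are satisfied by making the positive atom of $C^*$, if any, false and every other atom true.

Suppose $s_C(x)\geqslant1$ for all $C\in F_a\setminus\{C^*\}$. By Lemma 3.1 and point 1 of Lemma 5.1, every negated atom of $C^*$ has value one. Its positive atom, if any, has value zero. Thus $s_{C^*}(x)=0$, and point 1 holds for every $a$.

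For $\xi\in\Sigma^V$, define an assignment $x(\xi)$ by $x_{i,\alpha}=g(\alpha,\xi_i)$, $x^\top=1$ and $x^*=0$. Make the other literals of $C^*$ false, and set all remaining atoms to zero. We regard functions on $\{0,1\}^n$ as functions of $\xi$.

Every $x(\xi)$ satisfies the clauses in the first, fourth and fifth items. For the other clauses, the violation depends only on $g(a,\xi)$. Point 3 of Lemma 5.1 therefore gives

$$0\leqslant\Lambda_a(\mathrm{viol}_C)\leqslant2^{-d}\qquad\text{for all }C\in F_a .$$

Also $\Lambda_a(1)=1$.

Discard those $\beta_i$ that vanish on all $x(\xi)$. Scale each of the others to have maximum one over $\xi$, attained at some $\xi^i$. By Lemma 5.2, there is an $a$ for which the numbers $\eta_i=\max\{0,-\Lambda_a(\beta_i)\}$ have sum at most $R2^{-d}$. Put $F=F_a$ and

$$\Lambda(f)=\frac{\Lambda_a(f)+\sum_i\eta_i\,f(x(\xi^i))}{1+\sum_i\eta_i}.$$

Point 2 holds by construction. For $C\in F$ and large $n$, we have $\Lambda(\mathrm{viol}_C)\leqslant(R+1)2^{-d}\leqslant\epsilon_n$. The only positive unit clause in $F$ is $x^\top$, and every $x(\xi)$ satisfies it. This proves point 3. □

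### A.5 Theorem 3.3 and Corollary 3.4

Let $\varphi$ be any fixing of at most $\tau$ switches, and let $x\in\{0,1\}^n$. Define $z^\varphi(x)$ by following $\varphi$ on the fixed switches and setting $z_{C,k}=1-\mathrm{viol}_C(x)$ on the others.

Since $\tau<n$, each clause has an unfixed switch. So if all switches of $C$ are on, then $x$ satisfies $C$. Hence $z^\varphi(x)\in X_n$, and we can choose a point $v^\varphi(x)\in Q$ with this $z$-part.

For each $\varphi$ and each inequality of $Q$, the slack of $v^\varphi(x)$ is a nonnegative function of $x$. For large $n$, the number of these functions is at most

$$2^\tau(2N+1)^\tau\leqslant1/\epsilon_n .$$

Apply Proposition 5.3 to them, with any clause $C^*$ that contains a negative literal. The resulting $F$ is unsatisfiable by point 1.

Apply $\Lambda$ to each coordinate of $v^\varphi$, and call the result $\tilde v$. Since $\Lambda(1)=1$, this point satisfies the equations of $Q$ and obeys $\varphi$. Its slacks are the values of $\Lambda$ on the slack functions, so $\tilde v\in Q$. If $\varphi$ fixes no switch in $J(F)$, then

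$$\tilde z_{C,k}=1-\Lambda(\mathrm{viol}_C)\geqslant1-\epsilon_n\qquad\text{for all }(C,k)\in J(F).\tag{5}$$

Moreover, $\tilde z_{C,k}=1$ if $C\in F$ is a positive unit clause. Since $\epsilon_n\leqslant2^{-\tau}$, the theorem follows.

For the corollary, no node at depth at most $\tau$ is $2^{-\tau}$-infeasible. All leaves therefore have depth greater than $\tau$, and there are more than $2^\tau$ of them. The statement about $(H_n)$ is Lemma 3.1. □

### A.6 Theorem 4.1 and Corollary 4.2

Fix $\Gamma$. Among all switches of clauses that contain a negative literal, let $j^*$ minimize $\Gamma_{jj}$. Let $C^*$ be its clause. Carry out the construction of Appendix A.5 with this $C^*$, and let $\tilde v$ be the point obtained for the empty fixing.

Put $J=J(F)\setminus\{j^*\}$. Let $J'$ be $J$ without the switches of positive unit clauses. Let $\ell$ be $\ell^0$ with its entries on $J$ raised to one, and let $c$ be the objective of (2).

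The indicator vector of $J$ lies in $X_n$, because $F\setminus\{C^*\}$ is satisfiable. So (2) has a feasible point of value zero.

Conversely, any feasible point has its $z$-part in $P_n$. The corresponding $x$ satisfies $s_C(x)\geqslant1$ on $F\setminus\{C^*\}$, so $s_{C^*}(x)=0$. The row of $C^*$ in $(H_n)$ then forces $z_{j^*}\leqslant0$. The optimal value is therefore zero.

Let $y$ be an optimal dual solution with reduced costs $r\geqslant0$, so that $b^\mathsf{T}y+\ell^\mathsf{T}r=0$. The point $\tilde v$ satisfies all bounds $\ell$ outside $J'$. By (5),

$$-(1-\epsilon_n)\geqslant c^\mathsf{T}\tilde v=r^\mathsf{T}(\tilde v-\ell)\geqslant-\epsilon_n\sum_{j\in J'}r_j .$$

For large $n$, some $j\in J'$ thus has $r_j\geqslant(1-\epsilon_n)/(N\epsilon_n)\geqslant2^\tau$. This proves point 1.

Now let $y$ belong to an optimal basis $\mathcal B$, and choose $j$ as above. The variable $j^*$ is basic, since otherwise $y=0$ and $r=c\not\geqslant0$. Hence $r_j=(A_{\cdot\mathcal B}^{-1}A_{\cdot j})_{j^*}$, and $j$ is nonbasic because $r_j>0$.

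The vector with entry $1$ at $j$, entries $-A_{\cdot\mathcal B}^{-1}A_{\cdot j}$ on $\mathcal B$, and zeros elsewhere is support-minimal in $\ker A$. Multiplying it by $\Gamma^{-1}$ gives

$$\kappa(A\Gamma)\geqslant r_j\,\Gamma_{jj}/\Gamma_{j^*j^*}\geqslant2^\tau,$$

by the choice of $j^*$. This proves point 2.

For the corollary, let $R$ be the supremum, and assume that it is finite. Since $A$ has full row rank and $\Delta_{k+1}\geqslant\tilde\epsilon^{-k}$, the iterates $y_k$ converge to some $y_\infty$ with

$$\|A^\mathsf{T}y_\infty\|_\infty\leqslant R/(1-\tilde\epsilon).$$

The limit is dual feasible. With $r_k=c-A^\mathsf{T}y_k$, we have

$$c^\mathsf{T}v_k=(b^\mathsf{T}y_k+\ell^\mathsf{T}r_k)+y_k^\mathsf{T}(Av_k-b)+r_k^\mathsf{T}(v_k-\ell).$$

The last two terms tend to zero. The same identity, with a fixed optimal dual solution in place of $y_k$, shows that $\liminf c^\mathsf{T}v_k\geqslant0$. So $y_\infty$ has nonnegative objective value and is optimal.

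Since $c_j=0$ for $j\in J$, point 1 gives $\|A^\mathsf{T}y_\infty\|_\infty\geqslant2^\tau$. □

### A.7 Theorem 6.1

LP feasibility is decidable in polynomial time (Khachiyan 1979). We can therefore construct a circuit of NAND gates that decides whether $z\in X$. Pad it to have $M=2^m=s^{O(1)}$ wires in topological order, where the first $p$ wires are the inputs and the last is the output.

Choose a prime $q$ with $4mM\leqslant q\leqslant8mM$. Identify the wires with the points of $\{0,1\}^m\subseteq\mathbb F_q^m$. Let $e_t$ be the multilinear polynomial that equals one at wire $t$ and zero at all other wires. For a binary input with wire values $a_1,\dots,a_M$, put $f_t=\sum_{i\leqslant t}a_ie_i$.

**The system.** A *claim* is a triple $(t,r,\alpha)$ with $0\leqslant t\leqslant M$, $r\in\mathbb F_q^m$ and $\alpha\in\mathbb F_q$. It is *true* if $f_t(r)=\alpha$. We build a network on the claims, with the following arcs out of $(t,r,\alpha)$.

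- If $1\leqslant t\leqslant p$, then for each $\sigma\in\{0,1\}$ there is an arc to $(t-1,r,\alpha-\sigma e_t(r))$. Its capacity is $z_t$ if $\sigma=1$, and $1-z_t$ if $\sigma=0$.
- If $t>p$, let wires $i$ and $j$ be the inputs of gate $t$. Let $\gamma$ be the curve of degree at most two with $\gamma(0)=r$, $\gamma(1)=i$ and $\gamma(2)=j$. Consider each polynomial $h$ over $\mathbb F_q$ of degree at most $2m$ with
$$h(1),h(2)\in\{0,1\},\qquad h(0)=\alpha-(1-h(1)h(2))\,e_t(r).$$
For each such $h$ there is a *fan* of $q$ arcs, one to $(t-1,\gamma(\rho),h(\rho))$ for every $\rho\in\mathbb F_q$. Each arc of a fan must carry the same flow as its arc with $\rho=0$.

The system asks for a nonnegative flow with unit supply at the claim that $f_M$ equals one at the output wire. Flow is conserved at all claims with $t\geqslant1$. Arcs into claims $(0,r,\alpha)$ with $\alpha\neq0$ carry no flow.

All data lie in $\{0,\pm1\}$. The total number $S$ of variables and constraints is $q^{O(m)}=s^{O(\log s)}$.

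**Point 1.** If $z\in X$, the starting claim is true. Route the flow by choosing $\sigma=z_t$ and $h=f_{t-1}\circ\gamma$. It then visits only true claims. Since $f_0=0$, all constraints are met.

**Point 2.** Suppose that $\bar z\notin X$, and define truth with respect to $\bar z$. The starting claim is false. Consider any false claim at level $t$.

If $t\leqslant p$, the arc with $\sigma=\bar z_t$ leads to a false claim, and the other arc carries at most $2\epsilon$.

If $t>p$, every admissible $h$ differs from $f_{t-1}\circ\gamma$, since otherwise the claim would be true. So at most $2m$ arcs of each fan lead to true claims. Together they carry at most $2m/q$ times the flow of the fan, plus $4m\epsilon$.

Let $I_t$ be the total flow entering false claims of level $t$, with $I_M=1$. Every arc carries at least $-\epsilon$, and conservation holds within $\epsilon$. Hence

$$I_{t-1}\geqslant(1-2m/q)\,I_t-O(S\epsilon).$$

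It follows that $I_0\geqslant\frac12-O(MS\epsilon)$. But the false claims at level zero are those with $\alpha\neq0$, so $I_0\leqslant S\epsilon$. This is a contradiction when $\epsilon$ is a sufficiently small constant multiple of $1/(MS)$. □
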